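# Sampled-Data Consensus of Fractional-Order Integrator Agents: Exact Conditions and the Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies consensus of Caputo integrator agents with known orders in $(0,1)$ under zero-order-hold control. We extend the memory-compensating controller of Li, Wen and Liu. For a fixed digraph and a common sampling sequence, the controller achieves consensus from every initial state if and only if the digraph has a spanning tree, the gain is below an explicit spectral bound, and the ratio of consecutive sampling instants tends to one. If the sampling intervals are also bounded above and below, all signals are bounded and an agent of order $\alpha$ has error $O(t^{-1-\alpha})$ in continuous time. For gains below the reciprocal of the maximum degree, this rate persists under asynchronous sampling, bounded delays and switching digraphs that jointly contain a spanning tree over bounded windows. We also prove a lower bound, with the sharp constant, on the asymptotic error of every piecewise constant input with a given mean sampling period. With periodic sampling, the proposed controller attains this bound, and the original controller exceeds it by a factor of exactly two.

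## 1 Introduction

Consensus control seeks local rules that bring the states of networked agents to a common value. For integer-order agents the theory covers fixed and switching digraphs, delays and asynchronous updates [1–5]. Fractional-order agents under continuous control were studied in [6].

A digital controller holds its output between sampling instants. Sampled-data consensus of fractional-order agents was considered in [7, 8]. Li, Wen and Liu [9] pointed out that these analyses restart the fractional equation at each sample and so discard its memory. They designed a controller that cancels the effect of past inputs on the next sample. Their theorem gives bounded signals and average consensus for equal orders, periodic sampling and a strongly connected balanced digraph, under two inequalities on the gain. These inequalities can be incompatible (see Section 4). The proof examines the states only at the sampling instants, and no continuous-time rate is given.

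Related work treats finite-dimensional controllers [10, 11] and finite-horizon enclosures of intersample trajectories [12]. It is also known that nontrivial solutions of Lipschitz Caputo equations cannot approach an equilibrium at an algebraic rate faster than $t^{-\alpha}$ [13], but that result does not cover controllers with memory. To our knowledge, the best rate achievable by sampled-data control has not been determined.

We obtain the following results for disturbance-free integrator agents.

1. For a fixed digraph and a common sampling sequence, the hypotheses of [9] are replaced by necessary and sufficient conditions. The orders may differ and the sampling may be aperiodic.
2. When the sampling intervals are bounded above and below, the error is $O(t^{-1-\alpha})$ and the leading term of the input is identified. Under Assumption 2 below, this extends to asynchronous, delayed and switching networks.
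3. Every piecewise constant input with mean sampling period $h$ that steers an agent to $x^*\ne x_i(0)$ satisfies
$$\limsup_{t\to\infty}t^{1+\alpha}|x_i(t)-x^*|\ge\kappa_\alpha h^{1+\alpha}|x_i(0)-x^*|$$
with an explicit $\kappa_\alpha>0$. Our distributed controller attains equality with periodic sampling. Thus event triggering cannot improve the exponent or the constant at the same mean period.

The memory cancellation is due to [9], and the discrete-time consensus arguments are standard [2–4]. The kernel in Lemma 1 is the exit law of a completely asymmetric stable process from an interval [14, 15]; we derive the identities we need directly. Related positivity properties on nonuniform meshes appear in [16]. Lemma 5 is analogous to the classical extremal properties of equidistant knots for monosplines [17].

Section 2 develops the tools and states the problem. Section 3 presents the controller and the main theorems. Section 4 compares the results with [9] on an example, and Section 5 concludes.

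## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

In this subsection $\alpha\in(0,1)$ is fixed, and
$$\sigma=\sigma_\alpha=\frac{\sin\pi\alpha}{\pi}=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}.$$
We write $\{t\}$ for the fractional part of $t$ and $r^+=\max(r,0)$. The letter $C$ denotes finite constants that do not depend on time.

*Definition 1 [18]:* The fractional integral is $I^\alpha u(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}u(\tau)\,d\tau$, and the Caputo derivative is $\mathcal D^\alpha y=I^{1-\alpha}\dot y$. For locally bounded $u$, the solution of $\mathcal D^\alpha y=u$ is understood as
$$y=y(0)+I^\alpha u.\tag{1}$$
We extend it by $y(s)=y(0)$ for $s<0$.

*Definition 2:* A *clock* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Its steps are $h_k=t_{k+1}-t_k$, and its *mean period* is $h_{\rm av}=\limsup_k t_k/k\in[0,\infty]$. It is *regular* if $0<\inf h_k\le\sup h_k<\infty$. A *held trajectory* is a function (1) whose input equals a constant $u_k$ on each $[t_k,t_{k+1})$.

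The held trajectories on a given clock form a linear space that contains the constants. For $t$ in a sampling interval $[a,b]=[t_k,t_{k+1}]$, put $\theta=(t-a)/(b-a)$ and
$$P(t,s)=\sigma\,\frac{(t-a)^\alpha(b-t)}{(a-s)^\alpha(t-s)(b-s)},\qquad s<a.\tag{2}$$

*Lemma 1:* For a held trajectory $y$ and $a<t\le b$,
$$y(t)=\theta^\alpha y(b)+\int_{-\infty}^aP(t,s)y(s)\,ds,\tag{3}$$
$$u_k=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^a\frac{y(b)-y(s)}{(a-s)^\alpha(b-s)}\,ds.\tag{4}$$
Identity (3) also holds for the function $\chi$ equal to $(s+1)^{\alpha-1}$ for $s>-1$ and to $0$ otherwise. Moreover, with integrals over $s\in(-\infty,a)$,
$$\int P\,ds=1-\theta^\alpha,\qquad\int(b-s)P\,ds=b-t,\qquad\int(a-s)P\,ds\le(1-\alpha)(b-t).\tag{5}$$

*Proof:* Let $Q(t,s)=\sigma(t-a)^\alpha(a-s)^{-\alpha}(t-s)^{-1}$. In the identity $\sigma\int_0^\infty z^{-\alpha}(1+z)^{-1}dz=1$, substitute first $z=\frac{a-s}{t-a}$ and then $z=\frac{(a-s)(t-\tau)}{(s-\tau)(t-a)}$. For $\tau<a$ this gives
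$$\int_{-\infty}^aQ(t,s)\,ds=1,\qquad\int_\tau^aQ(t,s)(s-\tau)^{\alpha-1}ds=(t-\tau)^{\alpha-1}.\tag{6}$$
By Fubini's theorem, every function (1) therefore satisfies
$$y(t)=\int_{-\infty}^aQ(t,s)y(s)\,ds+\frac1{\Gamma(\alpha)}\int_a^t(t-\tau)^{\alpha-1}u(\tau)\,d\tau.\tag{7}$$
For a held trajectory the last term is $u_k(t-a)^\alpha/\Gamma(1+\alpha)$. Taking $t=b$ gives (4).

Next,
$$P(t,s)=Q(t,s)-\theta^\alpha Q(b,s)=Q(t,s)\frac{b-t}{b-s}.$$
Subtracting from (7) its value at $b$ multiplied by $\theta^\alpha$ gives (3). The claim for $\chi$ follows in the same way from (6) with $\tau=-1$. The two expressions for $P$ give the two equalities in (5). The inequality follows from these and $1-\theta^\alpha\ge\alpha(1-\theta)$. ∎

We record two further estimates. For $a>0$, integrating (2) gives
$$\frac{\sigma(t-a)^\alpha(b-t)}{(1+\alpha)b^{1+\alpha}}\le\int_{-\infty}^0P(t,s)\,ds\le\frac{\sigma(t-a)^\alpha(b-t)}{(1+\alpha)a^{1+\alpha}}.\tag{8}$$
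Also $P\le Q\le\sigma/(a-s)$, so the mass of $P(t,\cdot)$ on any fixed bounded interval tends to zero. Hence, as $t\to\infty$,
$$\int_0^aP(t,s)v(s)\,ds\to0\quad\text{if $v$ is bounded and }v(s)\to0.\tag{9}$$

*Lemma 2:* Let $y$ be a held trajectory on any clock.

1. For $t\le t_{k+1}$, $y(t)$ lies in the convex hull of $y(t_0),\dots,y(t_{k+1})$. Also $|u_k|\le\Gamma(1+\alpha)h_k^{-\alpha}\max_{l\le k}|y(t_{k+1})-y(t_l)|$.
2. $y(t)\to0$ if and only if $y(t_k)\to0$ and either $y(0)=0$ or $t_{k+1}/t_k\to1$.

*Proof:* By (5), the right-hand side of (3) is an average. The first claim follows by induction on $k$, and the bound on $u_k$ then follows from (4) and (6).

Suppose $y(t)\to0$ and $y(0)\ne0$. By (3) and (9), $\int_{-\infty}^0P\,ds\to0$. Evaluating (8) at the midpoints of the intervals gives $h_k/t_{k+1}\to0$.

Conversely, let $y(t_k)\to0$, and suppose first that $y(0)=0$. Given $\varepsilon>0$, choose $m$ with $|y(t_k)|\le\varepsilon$ for $k\ge m$, and $C$ with $|y|\le C\chi$ on $(-\infty,t_m]$. Since $\varepsilon+C\chi$ satisfies (3), induction gives $|y|\le\varepsilon+C\chi$ everywhere. Thus $y\to0$.

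Suppose instead that $t_{k+1}/t_k\to1$. Let $\psi$ be the held trajectory with $\psi(0)=1$ and inputs $-t_{k+1}^{-\alpha}/\Gamma(1-\alpha)$. With $r(\tau)=1-(\tau/t_{k+1})^\alpha$ on $[t_k,t_{k+1})$, dominated convergence gives
$$\psi(t)=\sigma\int_0^1(1-v)^{\alpha-1}v^{-\alpha}r(tv)\,dv\to0.$$
The previous case applies to $y-y(0)\psi$, so $y\to0$. ∎

The motion between periodic samples will be described by
$$\Phi(\theta)=\Phi_\alpha(\theta)=\sum_{n=0}^\infty\big[(n+\theta)^\alpha-(1-\theta)n^\alpha-\theta(n+1)^\alpha\big],\qquad0\le\theta\le1.\tag{10}$$
For $n\ge1$, the terms and their derivatives are $O(n^{\alpha-2})$ uniformly in $\theta$. So $\Phi$ is continuous and strictly concave, and it vanishes at $0$ and $1$. Let $\theta_*\in(0,1)$ be its maximizer and $\Phi_*=\Phi(\theta_*)$. We extend $\Phi$ with period one and define
$$\kappa_\alpha=\tfrac12\sigma\Phi_*.\tag{11}$$

*Lemma 3:* We have $\theta_*\ge\alpha/2$. On the clock $t_k=k$,
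$$\Phi(t)=\frac{\theta^\alpha(1-\theta)}{1+\alpha}+\int_{-\infty}^aP(t,s)\Phi(s)\,ds.\tag{12}$$

*Proof:* The trapezoidal rule overestimates the integral of the convex function $\alpha s^{\alpha-1}$. Hence
$$\Phi'(\theta)=\lim_{m\to\infty}\Big[\sum_{n=0}^{m-1}\alpha(n+\theta)^{\alpha-1}-m^\alpha\Big]\ge\frac\alpha2\theta^{\alpha-1}-\theta^\alpha,$$
which is positive for $\theta<\alpha/2$.

For (12), take $y(0)=0$ and $u(\tau)=\Gamma(1+\alpha)(\frac12-\{\tau\})$ in (1). For $t=k+\theta$,
$$y(t)=\frac{t^\alpha}2-\frac{t^{1+\alpha}}{1+\alpha}+\sum_{n=0}^{k-1}(n+\theta)^\alpha.$$
The second derivatives of the first two terms tend to zero. So $y(k+\theta)-(1-\theta)y(k)-\theta y(k+1)\to\Phi(\theta)$ uniformly. By Dirichlet's test, $y(k)=\alpha\int_0^ks^{\alpha-1}(\{s\}-\frac12)\,ds$ has a finite limit $y_\infty$. Thus $y(t)-y_\infty-\Phi(t)\to0$.

By (7), this $y$ satisfies (3) with the extra term $\theta^\alpha(1-\theta)/(1+\alpha)$ on the right. Let $k\to\infty$ and use (8) and (9). The constant $y_\infty$ cancels by (5), which leaves (12). ∎

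*Lemma 4:* Let $y$ be a held trajectory on a regular clock with $y(t_k)=O(t_k^{-1-\alpha})$. Then
$$y(t)=O(t^{-1-\alpha}),\qquad u(t)=-\frac{y(0)}{\Gamma(1-\alpha)}t^{-\alpha}+O(t^{-1-\alpha}).$$
If $t_k=kh$ and $t_k^{1+\alpha}y(t_k)\to\mu$, then
$$t^{1+\alpha}y(t)=\mu+\sigma h^{1+\alpha}y(0)\Phi(t/h)+o(1).$$

*Proof:*

*Step 1: The state.* Choose $A$ so that $|y(t_k)|\le\phi(t_k)$ for all $k$, where $\phi(t)=A(1+t)^{-1-\alpha}$. By Lemma 2, $|y|\le A$. Let $Z_k\ge0$ be the least number such that
$$|y(t)|\le\phi(t)+Z_k(b-t)\quad\text{on }[a,b]=[t_k,t_{k+1}].$$
It is finite, because (3) gives $|y(t)|\le\phi(b)+A(1-\theta)$.

Fix $\lambda\in(0,1)$ with $(1-\alpha)\lambda^{-1-\alpha}<1$, and let $k\ge1$. The part of the integral in (3) over $s<\lambda a$ has modulus at most $Ca^{-1-\alpha}(b-t)$. For $s\in[\lambda a,a)\cap[t_j,t_{j+1})$,
$$|y(s)|\le\phi(b)+Ca^{-1-\alpha}(b-s)+Z_j(a-s).$$
The three relations in (5) now give
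$$Z_k\le(1-\alpha)\max\{Z_j:\ j<k,\ t_{j+1}\ge\lambda t_k\}+Ct_k^{-1-\alpha}.$$
Put $Y_k=t_{k+1}^{1+\alpha}Z_k$. Since $t_{k+1}/t_k\to1$, there is $\varrho<1$ with $Y_k\le\varrho\max_{j<k}Y_j+C$ for all large $k$. So $Y_k$ is bounded and $y(t)=O(t^{-1-\alpha})$. In particular $y\in L^1(0,\infty)$.

*Step 2: The input.* The kernel $(a-s)^{-\alpha}(b-s)^{-1}$ in (4) has total mass $h_k^{-\alpha}/\sigma\le C$. Hence the term $y(b)$ and the values $y(s)$ with $s\in[a/2,a]$ contribute $O(a^{-1-\alpha})$. The values with $s\in[0,a/2]$ contribute the same order, since $y\in L^1$. The mass of the kernel on $s<0$ lies between $b^{-\alpha}/\alpha$ and $a^{-\alpha}/\alpha$, which gives the leading term.

*Step 3: Periodic sampling.* Rescale time so that $h=1$, and multiply (3) by $t^{1+\alpha}$. In the integral over $[0,a]$, replace $t^{1+\alpha}y(s)$ by $s^{1+\alpha}y(s)$. On $[0,a/2]$ the error is at most $Ca^{-1}\|y\|_{L^1}$. On $[a/2,a]$ it is at most $Ca^{-1}\int(b-s)P\,ds\le C/a$.

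By (5), (8) and (12), the bounded function $f(t)=t^{1+\alpha}y(t)-\mu-\sigma y(0)\Phi(t)$ thus satisfies
$$f(t)=\int_0^aP(t,s)f(s)\,ds+o(1).$$
Since $1-\theta^\alpha\le1-\theta$, we get $|f(t)|\le B(1-\{t\})+o(1)$ with $B=\sup|f|$. Insert any bound of this form into the integral and use $1-\{s\}\le a-s$. By (5) and (9), the bound then holds with $(1-\alpha)B$ in place of $B$. Iterating gives $f\to0$. ∎

The next lemma shows that, over many intervals, no spacing of the sampling instants produces a smaller ripple than uniform spacing.

*Lemma 5:* There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. Let $A,\lambda>0$ and $s_0<\dots<s_n$. Let $w$ be continuous on $[s_0,s_n]$ with $0\le w\le A\lambda^{1+\alpha}\Phi_*$. Suppose that on each $(a,b)=(s_k,s_{k+1})$,
$$w(t)\ge\frac{A}{1+\alpha}(t-a)^\alpha(b-t)+\int_{s_0}^aP(t,s)w(s)\,ds.\tag{13}$$
Then $s_n-s_0\le\lambda(n+C_\alpha)$.

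*Proof:* Rescaling time and $w$, we may take $\lambda=1$ and $A=1+\alpha$. In this proof constants depend only on $\alpha$. Put
$$h_k=s_{k+1}-s_k,\qquad p_k=(h_k-1)^+,\qquad d_k=(1-h_k)^+,\qquad S=\sum_{k=0}^{n-1}(p_k+d_k).$$
Since $s_n-s_0-n=2\sum p_k-S$, it suffices to prove $2\sum p_k\le S+C$.

*Step 1: Two numerical bounds.* We claim that
$$c:=\sigma\alpha^\alpha(1-\alpha)^{1-\alpha}\le\frac1{2\pi},\qquad\Lambda:=\frac{\sigma2^\alpha(1-\alpha)^{1-\alpha}(4+\alpha)}{(1+\alpha)^2(1-c)^2}<1.\tag{14}$$
As a function of $\alpha$, $\sigma$ satisfies $(\ln\sigma)''=-\sigma^{-2}$ and $\sigma\le\min(\alpha,1-\alpha,1/\pi)$. Hence $(\ln c)''\le-\sigma^{-2}+2\sigma^{-1}<0$. By symmetry, $c$ is largest at $\alpha=\frac12$, where it equals $1/(2\pi)$.

Let $F(\alpha)=\ln[(1-c)^2\Lambda]$. Then
$$F''\le-\sigma^{-2}+\sigma^{-1}+2<-4,\qquad F(\tfrac12)=\ln\tfrac2\pi,\qquad|F'(\tfrac12)|=\tfrac{19}9-2\ln2<0.73.$$
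Taylor's formula gives $F\le F(\frac12)+F'(\frac12)^2/8$. Therefore $e^F<\frac2\pi e^{0.067}<0.69$, whereas $(1-c)^2>0.70$. This proves (14).

*Step 2: Comparison with uniform spacing.* For $\theta,\eta\in(0,1)$ and $m\ge1$ define
$$q(\theta)=\frac{(1+\alpha)\Phi(\theta)}{\theta^\alpha(1-\theta)},\qquad q_k(\theta)=\frac{w(s_k+\theta h_k)}{h_k^{1+\alpha}\theta^\alpha(1-\theta)},$$
$$K_m(\theta,\eta)=\frac{\sigma\eta^\alpha(1-\eta)}{(m-\eta)^\alpha(m-\eta+\theta)(m-\eta+1)}.$$
Substitute $t=s_k+\theta h_k$ and $s=s_{k-m}+\eta h_{k-m}$ in (13), and do the same in (12) with unit steps. This gives
$$q(\theta)=1+\sum_{m\ge1}\int_0^1K_m\,q(\eta)\,d\eta,\qquad q_k(\theta)\ge1+\sum_{m=1}^k\int_0^1K_mR_{k,m}\,q_{k-m}(\eta)\,d\eta,\tag{15}$$
where
$$R_{k,m}=\frac{h_{k-m}^{2+\alpha}}{\ell_1^\alpha\ell_2\ell_3},\qquad\ell_1=\frac{a-s}{m-\eta},\quad\ell_2=\frac{t-s}{m-\eta+\theta},\quad\ell_3=\frac{b-s}{m-\eta+1}.$$
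Each $\ell_i$ is a convex combination of $h_{k-m},\dots,h_k$ with coefficients that do not depend on $k$. Let $\hat p_i$ be the same combination of $p_{k-m},\dots,p_k$, so that $\ell_i\le1+\hat p_i$.

For $m=1$ we have $\ell_1=h_{k-1}$, so the factor $\ell_1^\alpha$ cancels. Put $e_1=0$ and $e_m=\alpha$ for $m\ge2$. Then
$$R_{k,m}\ge(1-d_{k-m})^{2+e_m}(1+\hat p_1)^{-e_m}(1+\hat p_2)^{-1}(1+\hat p_3)^{-1}.$$
All four factors lie in $[0,1]$, so Bernoulli's inequality gives
$$(1-R_{k,m})^+\le(2+e_m)d_{k-m}+e_m\hat p_1+\hat p_2+\hat p_3.$$
Summing over $k$ yields $\sum_{k=m}^{n-1}(1-R_{k,m})^+\le(2+e_m)S$.

Let $D=\sum_{k=0}^{n-1}(q-q_k)^+$. For every $R\ge0$ we have $q-Rq_j\le(1-R)^+q+(q-q_j)^+$. Subtract the two relations in (15), apply this inequality, and sum over $k$:
$$D(\theta)\le\sum_{m\ge1}\int_0^1K_m\big[(2+e_m)S\,q(\eta)+D(\eta)+m\,q(\eta)\big]d\eta.\tag{16}$$
The term $mq$ accounts for the indices $k<m$.

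*Step 3: Solving (16).* The weighted AM–GM inequality gives $(z+\theta)^{-1}\le\alpha^\alpha(1-\alpha)^{1-\alpha}z^{\alpha-1}\theta^{-\alpha}$ for $z>0$. With $z=m-\eta$ we obtain
$$\theta^\alpha K_m(\theta,\eta)\le c\,\eta^\alpha\omega_m(\eta),\qquad\omega_m(\eta)=\frac{1-\eta}{(m-\eta)(m-\eta+1)}.\tag{17}$$
Here $\sum_m\omega_m=1$ and $\omega_1\ge\frac12$. Hence $\sum_m(2+e_m)\omega_m\le2+\alpha/2$.

Write $\|f\|=\int_0^1\eta^\alpha|f(\eta)|\,d\eta$. By (5) and (12), $\Phi(\theta)\le(1+\Phi_*)(1-\theta)$. So $\|q\|$ is finite, and so is $\|D\|\le n\|q\|$. From (15) and (17), $\|q\|\le\frac1{1+\alpha}+c\|q\|$, that is,
$$\|q\|\le\frac1{(1+\alpha)(1-c)}.$$
For $m\ge2$ we have $K_mq\le C(m-1)^{-2-\alpha}$. Together with (17) for $m=1$, this gives $\theta^\alpha\sum_mm\int_0^1K_mq\,d\eta\le C$. Thus (16) implies
$$\theta^\alpha D(\theta)\le c(2+\alpha/2)S\|q\|+c\|D\|+C.$$
Integrating over $\theta$ bounds $\|D\|$. Substituting that bound back gives, for every $\theta\in(0,1)$,
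$$\theta^\alpha D(\theta)\le\frac{c(2+\alpha/2)}{(1+\alpha)(1-c)^2}\,S+C.$$

*Step 4: The upper bound on $w$.* The hypothesis $w\le(1+\alpha)\Phi_*$ gives $h_k^{1+\alpha}q_k(\theta_*)\le q(\theta_*)$. Since $q_k\ge1$, every $k$ with $h_k>1$ satisfies
$$(1+\alpha)p_k\le(h_k^{1+\alpha}-1)q_k(\theta_*)\le q(\theta_*)-q_k(\theta_*).$$
Hence $(1+\alpha)\sum p_k\le D(\theta_*)$. By Step 3, the bound $\theta_*\ge\alpha/2$ and (14),
$$2\sum p_k\le\Lambda S+C\le S+C.\qquad∎$$

### 2.2 Problem Formulation

Consider $N\ge2$ agents
$$\mathcal D^{\alpha_i}x_i(t)=u_i(t),\qquad\alpha_i\in(0,1),\quad i=1,\dots,N,\tag{18}$$
with scalar states and inputs. Agent $i$ knows its order and its own clock $(t_k^i)$, and holds the input $u_{i,k}$ on $[t_k^i,t_{k+1}^i)$. *Consensus* means that all $x_i(t)$ converge to one finite value $x^*$ as the continuous time $t$ tends to infinity. The objectives are to keep all signals bounded, to reach consensus, and to minimize
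$$E_i=\limsup_{t\to\infty}t^{1+\alpha_i}|x_i(t)-x^*|.\tag{19}$$

At $t_k^i$, agent $i$ has a neighbor set $\mathcal N_{i,k}$, with $i\notin\mathcal N_{i,k}$. From each $j\in\mathcal N_{i,k}$ it uses a value transmitted at an instant $s_{ij,k}\le t_k^i$ of the clock of agent $j$. We then say that the edge $(j,i)$ is used at $t_k^i$. Let $\triangle_{\max}=\max_{i,k}|\mathcal N_{i,k}|$. A digraph has a *spanning tree* if some vertex, called a root, has a directed path to every other vertex. The Laplacian $\mathcal L$ of a fixed digraph is given by $(\mathcal Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$.

We consider two alternative settings. The gain $g>0$ is introduced in (22).

*Assumption 1:* The digraph $\mathcal G$ is fixed, all agents share one arbitrary clock $(t_k)$, and $s_{ij,k}=t_k$.

*Assumption 2:* There are constants $0<\underline h\le\bar h$, $\bar\tau\ge0$ and $T_c>0$ such that all steps lie in $[\underline h,\bar h]$ and $t_k^i-s_{ij,k}\le\bar\tau$. The edges used in any time interval of length $T_c$ form a digraph with a spanning tree. The gain satisfies $g<1/\triangle_{\max}$.

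## 3 Distributed Controller Design and Stability Analysis

### 3.1 Distributed Controller Design

In this subsection the superscript $i$ on the clock is omitted. Let $W_{k,l}=(t_k-t_l)^{\alpha_i}-(t_k-t_{l+1})^{\alpha_i}$. By (1),
$$x_i(t_{k+1})=\tilde x_{i,k}+\frac{h_k^{\alpha_i}u_{i,k}}{\Gamma(1+\alpha_i)},\qquad\tilde x_{i,k}=x_i(t_k)+\sum_{l<k}\frac{W_{k+1,l}-W_{k,l}}{\Gamma(1+\alpha_i)}u_{i,l}.\tag{20}$$
Choose an offset parameter $\nu_i\ge0$ and put $\delta_{i,k}=\nu_i(k+1)^{-1-\alpha_i}$. At $t_k$, agent $i$ transmits the corrected sample
$$\xi_i(t_k)=\frac{x_i(t_k)+\delta_{i,k}x_i(0)}{1+\delta_{i,k}}.\tag{21}$$
It then computes
$$v_{i,k}=\xi_i(t_k)+g\sum_{j\in\mathcal N_{i,k}}\big(\xi_j(s_{ij,k})-\xi_i(t_k)\big)\tag{22}$$
and applies
$$u_{i,k}=\frac{\Gamma(1+\alpha_i)}{h_k^{\alpha_i}}\Big[v_{i,k}+\delta_{i,k+1}\big(v_{i,k}-x_i(0)\big)-\tilde x_{i,k}\Big].\tag{23}$$
Substitution in (20) and (21) gives the closed-loop relations
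$$\xi_i(0)=x_i(0),\qquad\xi_i(t_{k+1})=v_{i,k},\qquad x_i(t_k)=\xi_i(t_k)+\delta_{i,k}\big(\xi_i(t_k)-x_i(0)\big).\tag{24}$$

*Remark 1:* Under Assumption 1, with equal orders, period $h$, $\nu_i=0$ and $g=\gamma h^\alpha/\Gamma(1+\alpha)$, this is exactly the controller of [9] with gain $\gamma$. Between samples, memory pulls each agent back toward its initial value. The offset places the samples slightly beyond the target so as to center this excursion. It requires no extra communication and no knowledge of $x^*$.

### 3.2 Stability Analysis

*Theorem 1:* Consider the agents (18) with the controllers (21)–(23), where $g>0$ and $\nu_i\ge0$.

**(a)** Under Assumption 1, consensus is reached from every initial state if and only if $\mathcal G$ has a spanning tree,
$$g<\min_{\lambda\in\operatorname{spec}\mathcal L\setminus\{0\}}\frac{2\operatorname{Re}\lambda}{|\lambda|^2},\qquad\text{and}\qquad\frac{t_{k+1}}{t_k}\to1.\tag{25}$$
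The limit is then $x^*=\zeta^{\mathrm T}x(0)$, where $\zeta^{\mathrm T}\mathcal L=0$ and $\zeta^{\mathrm T}\mathbf 1=1$. If $\mathcal G$ is balanced, this is the initial average.

**(b)** Suppose that either the conditions of (a) hold on a regular clock, or Assumption 2 holds. Then all closed-loop signals are bounded, consensus is reached, and
$$x_i(t)=x^*+O(t^{-1-\alpha_i}),\qquad u_i(t)=\frac{x^*-x_i(0)}{\Gamma(1-\alpha_i)}\,t^{-\alpha_i}+O(t^{-1-\alpha_i}).\tag{26}$$
If agent $i$ samples with period $h$, then
$$x_i(t)-x^*=\big(x_i(0)-x^*\big)\Big(\frac ht\Big)^{1+\alpha_i}\big[\sigma_{\alpha_i}\Phi_{\alpha_i}(t/h)-\nu_i\big]+o(t^{-1-\alpha_i}).\tag{27}$$

**(c)** Under Assumption 2, let $m_0=\min_jx_j(0)$ and $M_0=\max_jx_j(0)$. If $\nu_i=0$, then for all $t\ge0$,
$$m_0\le x_i(t)\le M_0,\qquad|u_i(t)|\le\Gamma(1+\alpha_i)\,\underline h^{-\alpha_i}(M_0-m_0).$$

*Proof:*

*Step 1: Fixed digraph.* By (22) and (24), $\xi(t_k)=(I-g\mathcal L)^kx(0)$. This sequence converges to a multiple of $\mathbf 1$ for every $x(0)$ exactly when $0$ is a simple eigenvalue of $\mathcal L$ and $|1-g\lambda|<1$ for all other eigenvalues. The convergence is then geometric, with limit $\mathbf 1\zeta^{\mathrm T}x(0)$. The eigenvalue $0$ is simple if and only if $\mathcal G$ has a spanning tree [2]. The inequalities $|1-g\lambda|<1$ are the gain condition in (25).

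By (21) and (24), $x_i(t_k)\to x^*$ if and only if $\xi_i(t_k)\to x^*$. For any nonconstant initial state, some agent has $x_i(0)\ne x^*$. Applying Lemma 2(2) to $x_i-x^*$ proves both directions of (a).

*Step 2: Time-varying digraph.* We show that under Assumption 2 the transmitted values converge exponentially to a common limit. The argument is the standard one of [3, 4].

Put $H=\bar h+\bar\tau$ and $\beta=\min(g,1-g\triangle_{\max})>0$. A value transmitted at time $t>0$ is a convex combination of values transmitted in $[t-H,t)$. The agent's own previous value and each neighbor's value have weight at least $\beta$. In particular, all values lie in $[m_0,M_0]$.

Let $[m_T,M_T]$ be the smallest closed interval containing all values transmitted at times $\ge T$, and let $V=M_T-m_T$. Put $T_1=T+2H+N(T_c+H)$ and $T_2=T_1+H$. List the values transmitted in $[T+H,T_2]$ in chronological order. Their number is at most a constant $n_0$ independent of $T$.

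Call the $n$-th value *high* if it is at least $m_T+\beta^nV/2$, and *low* if it is at most $M_T-\beta^nV/2$. Each listed value has at least one of these types. A listed value computed from a value of a given type has that type too. So an agent that transmits a value of some type keeps that type until $T_2$.

By time $T+2H$ every agent has a type. Suppose that at a time $t\ge T+2H$ neither type is shared by all agents. A root for the interval $[t+\bar\tau,t+\bar\tau+T_c]$ has some type, so an edge used in this interval leaves the set of agents of that type. This set grows by time $t+T_c+H$. The sizes of the two sets initially sum to at least $N$, so by $T_1$ all agents share one type, say high.

All values in $[T_1,T_2]$, and hence all later values, are then at least $m_T+\beta^{n_0}V/2$. Therefore $M_{T_2}-m_{T_2}\le(1-\beta^{n_0}/2)V$. Since $T_2-T$ is constant, the convergence is exponential.

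*Step 3: Continuous time.* In both cases of (b), $\xi_i(t_k^i)-x^*$ decays geometrically in $k$. By (24), the held trajectory $y=x_i-x^*$ satisfies
$$y(t_k^i)=-\nu_i\,y(0)\,k^{-1-\alpha_i}+o(k^{-1-\alpha_i}).$$
Lemma 2(1) bounds $x_i$ and $u_i$, and (20) then bounds $\tilde x_{i,k}$. Lemma 4 gives (26). For period $h$, it gives (27) with $\mu=-\nu_ih^{1+\alpha_i}y(0)$.

Finally, under the hypotheses of (c), the samples $x_i(t_k^i)=\xi_i(t_k^i)$ lie in $[m_0,M_0]$. So (c) follows from Lemma 2(1). ∎

The next theorem places no restriction on how the inputs and sampling instants are generated. They may be nonlinear, centralized or event-triggered.

*Theorem 2:* Let agent $i$ in (18) be driven by any input that is constant between the instants of a clock with mean period $h_{\rm av}$. For every $x^*\ne x_i(0)$,
$$E_i\ge\kappa_{\alpha_i}h_{\rm av}^{1+\alpha_i}|x_i(0)-x^*|.\tag{28}$$
If two such agents $i,j$ share an order $\alpha$ and a clock, and $x_i(0)\ne x_j(0)$, then
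$$\limsup_{t\to\infty}t^{1+\alpha}|x_i(t)-x_j(t)|\ge\kappa_\alpha h_{\rm av}^{1+\alpha}|x_i(0)-x_j(0)|.\tag{29}$$
In the setting of Theorem 1(b), with periodic clocks and $x^*$ the consensus value, the choice $\nu_i=\kappa_{\alpha_i}$ for all $i$ gives equality in (28) and (29). The choice $\nu_i=0$ for all $i$ gives exactly twice these bounds.

*Proof:* The function $\sigma_\alpha\Phi_\alpha$ has range $[0,2\kappa_\alpha]$, so the last two claims follow from (27).

For the lower bounds, let $y$ be $x_i-x^*$ or $x_i-x_j$, and write $\alpha$ for its order. Changing sign if necessary, assume $y_0=y(0)>0$. It suffices to show that
$$\limsup_{t\to\infty}t^{1+\alpha}|y(t)|<L:=\kappa_\alpha y_0\lambda^{1+\alpha}\quad\text{implies}\quad h_{\rm av}\le\lambda.$$
Assume the first inequality. Then $y\in L^1(0,\infty)$, and $t_{k+1}/t_k\to1$ by Lemma 2(2).

*Step 1: One time window.* Fix $\varepsilon\in(0,1)$. For large $T$, let $s_0<\dots<s_n$ be the sampling instants in $[T,(1+\varepsilon)T]$. Then $s_n-s_0=\varepsilon T-o(T)$.

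Put $T_-=(1-\varepsilon)T$ and $w=y+LT_-^{-1-\alpha}$. This held trajectory satisfies
$$w\ge y_0\ \text{ on }(-\infty,0],\qquad w\ge-|y|\ \text{ on }[0,T_-],\qquad0\le w\le2LT_-^{-1-\alpha}\ \text{ on }[T_-,\infty).$$
On each $(a,b)=(s_k,s_{k+1})$, formulas (2), (3) and (8) give
$$w(t)\ge\int_{s_0}^aP(t,s)w(s)\,ds+\sigma(t-a)^\alpha(b-t)\left[\frac{y_0}{(1+\alpha)((1+\varepsilon)T)^{1+\alpha}}-\frac{\|y\|_{L^1}}{(\varepsilon T)^{2+\alpha}}\right].$$
So for large $T$, (13) holds with $A=\sigma y_0((1+2\varepsilon)T)^{-1-\alpha}$. By (11),
$$2LT_-^{-1-\alpha}=A\lambda_\varepsilon^{1+\alpha}\Phi_*,\qquad\text{where }\lambda_\varepsilon=\lambda\,\frac{1+2\varepsilon}{1-\varepsilon}.$$
Lemma 5 now gives $n\ge\varepsilon T/\lambda_\varepsilon-o(T)$.

*Step 2: Counting the instants.* Let $J(t)$ be the number of sampling instants in $(0,t]$. Step 1 shows that
$$J((1+\varepsilon)T)-J(T)\ge\varepsilon T/\lambda_\varepsilon-o(T).$$
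For a fixed integer $r$, sum this over $T=t(1+\varepsilon)^{-m}$, $m=1,\dots,r$. We obtain
$$\liminf_{t\to\infty}\frac{J(t)}t\ge\frac{1-(1+\varepsilon)^{-r}}{\lambda_\varepsilon}.$$
Let $r\to\infty$ and then $\varepsilon\to0$. Since $J(t_k)=k$, it follows that $h_{\rm av}\le\lambda$. ∎

*Remark 2:* The theorem of [9] assumes a strongly connected balanced digraph, $g<1/\triangle_{\max}$, and a second gain inequality. By Gershgorin's theorem, $g<1/\triangle_{\max}$ implies the gain condition in (25). So Theorem 1 contains that theorem and shows that its second inequality can be dropped.

*Remark 3:* With $\nu_i=0$, the samples in Theorem 1(b) converge geometrically. By Theorem 2, the trajectory itself cannot do so unless $x_i(0)=x^*$. The sampled model therefore does not reveal the true convergence rate.

## 4 Illustrative Example

The numbers in this section are evaluated from the formulas above. Take the five-agent digraph of [9], with
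$$\mathcal N_1=\{4,5\},\quad\mathcal N_2=\{1,3\},\quad\mathcal N_3=\{1,2\},\quad\mathcal N_4=\{2,3\},\quad\mathcal N_5=\{4\}.$$
Let the agents share an order $\alpha$ and a period $h$, and let $x(0)=[4.5,5,6,1.5,-1]^{\mathrm T}$, so that $x^*=3.2$. The Laplacian eigenvalues are $0$, $2$, $3$ and $2\pm\mathrm i$. By Theorem 1, for every $\alpha\in(0,1)$, the gains that give consensus from all initial states are exactly $0<g<2/3$.

The conditions of [9] require $g<1/2$. The first instance of their second inequality also requires
$$g\,\lambda_2(\mathcal L_s)\ge2-2^\alpha,$$
where $\lambda_2(\mathcal L_s)$ is the second smallest eigenvalue of $\mathcal L_s=(\mathcal L+\mathcal L^{\mathrm T})/2$. The test vector $[0,0,0,0,1]^{\mathrm T}-\frac15\mathbf 1$ shows that $\lambda_2(\mathcal L_s)\le5/4$. So no gain meets both conditions when $\alpha\le\log_2(11/8)\approx0.459$. On an undirected ring, $\lambda_2(\mathcal L_s)=2-2\cos(2\pi/N)$, so for each fixed $\alpha$ the conditions fail on all large rings. For $\alpha=1/2$ they fail whenever $N\ge6$.

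Now take $\alpha=1/2$ and $0<g<2/3$ in the five-agent network. Summing (10) gives $\Phi_*\approx0.301$, so $\kappa_{1/2}\approx0.048$. For the fifth agent, the controller of [9] gives $E_5\approx0.40\,h^{3/2}$, and the proposed controller with $\nu_5=\kappa_{1/2}$ gives $E_5\approx0.20\,h^{3/2}$. By Theorem 2, no piecewise constant input with mean period $h$ steers this agent to $3.2$ with a smaller $E_5$.

## 5 Conclusion

This paper gives necessary and sufficient conditions for memory-compensated consensus of fractional-order integrators on a fixed digraph with a common clock. On regular clocks the error is $O(t^{-1-\alpha})$, and this remains true for the asynchronous, delayed and switching networks of Assumption 2. With periodic sampling and a local offset, the controller attains the smallest asymptotic error among all piecewise constant inputs with the same mean period and limit. As in [9], the controller uses the exact order and the full input history. Model uncertainty and disturbances are not treated here.
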